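\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{times}

\newcommand{\X}{\oplus}
\newcommand{\orp}{\phi_{\textup{or}}}
\newcommand{\xorp}{\phi_{\textup{xor}}}
\newcommand{\UP}{\textup{\textsf{UP}}}
\newcommand{\Subst}{\textup{\textsf{Subst}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\front}{\operatorname{front}}

\begin{document}

\title{A Sharp Time--Data Trade-off for XOR-Clause Learning
on Bipermutive Filter Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
SAT solvers with parity reasoning are often evaluated on stream ciphers, but
their proven advantages concern other formulas. This paper determines what
parity reasoning achieves on a class of filter generators. The register has $n$
bits and a random primitive feedback polynomial. The filter has a fixed number
$k$ of taps with span $L=\Omega(n)$ and is linear in its first and last tap. The
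keystream consists of $m$ random bits, where $n\ll m\ll n^{k/(k-1)}$. We prove
that, with high probability, the optimal cost of a refutation in the DPLL(XOR)
framework without new variables is $2^{(1+o(1))nL/m}$. Unit propagation attains
this bound after learning at most $n$ xor-clauses in a probing phase. No
xor-reasoning module, including Gauss--Jordan elimination, has a better
exponent. With implicative explanations alone, unit propagation needs
$2^{(1/2-o(1))L}$ steps. For non-affine filters whose inner taps are far from
both ends, the lower bound extends to all keystreams and all local encodings of
the filter, up to a constant factor in the exponent. For a random filter of the
same form on $C\log n$ random taps, with $C$ large, we prove the lower bound
$2^{\Omega(n/\log n)}$ at any given polynomial keystream length.
\end{abstract}

%--------------------------------------------------------------------------
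\section{Introduction}

A known-keystream attack on a stream cipher can be written as a formula in which
xor-clauses describe the linear components and or-clauses describe the rest.
This application has motivated much of the work on adding parity reasoning to
SAT solvers~\cite{SNC09,LJN10,LJN12b}. In the DPLL(XOR) framework, a
conflict-driven clause learning solver handles the or-clauses and consults a
separate module about the xor-clauses. Laitinen, Junttila, and
Niemel\"a~\cite{LJN12} showed that a module with only unit propagation can derive
and learn new xor-clauses through \emph{parity explanations}. They proved an
exponential gain on Urquhart's formulas~\cite{Urq87}, which consist of
xor-clauses alone. Their experiments on stream ciphers gave mixed results. This
leaves two questions about the intended application. How much can xor-clause
learning gain on a stream cipher? Could a stronger module gain more?

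In this paper we answer both questions for a class of filter generators. Such a
generator applies a Boolean filter to $k$ cells, the taps, of an $n$-bit linear
feedback shift register. We take a random primitive feedback polynomial and
assume that the outermost taps are at distance $L=\Omega(n)$. We also assume that
the filter is \emph{bipermutive}, i.e.\ linear in its first and last tap. Let $k$
be fixed and let the keystream consist of $m$ random bits, with
$n\ll m\ll n^{k/(k-1)}$. Our main result (Cor.~\ref{Cor:Main}) says that, with
high probability, the cost of proving that no state produces this keystream is
as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l@{\qquad}l}
\hline
Xor-reasoning & Cost\\
\hline
unit propagation, implicative explanations & at least $2^{(1/2-o(1))L}$\\
unit propagation, at most $n$ learned xor-clauses & at most $2^{(1+o(1))nL/m}$\\
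any sound module, e.g.\ Gauss--Jordan elimination & at least $2^{(1-o(1))nL/m}$\\
\hline
\end{tabular}
\end{center}
Thus xor-clause learning gives a superpolynomial gain, and its exponent is
optimal including the leading constant. The result holds for every placement of
the inner taps. The upper bound is a deterministic algorithm that learns its
xor-clauses by probing the module before the search. It also recovers a state
from a genuine keystream. The lower bounds allow unlimited reasoning on the
or-clauses, but no new variables that name parities.

We then give two further lower bounds for bipermutive filters. The first has
exponent $\Omega(nL/m)$ and covers all keystreams and all local encodings of the
filter. It requires a non-affine filter with a fixed number of taps, the inner
ones far from both ends. The second shows that a random filter on sufficiently
many, but only $O(\log n)$, random taps forces the exponent $\Omega(n/\log n)$ at
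any given polynomial keystream length. All proofs are given in the appendix.

\textbf{Related work.}
Laitinen et al.~\cite{LJN13} showed that parity explanations under
nondeterministic propagation reproduce the explanations of Gauss--Jordan
elimination if each variable occurs in at most three xor-clauses. The idea of
learning the useful xor-clauses before the search is theirs. Counting theory
lemmas is an established way of bounding DPLL($T$) proofs. Hadarean, Horn, and
King~\cite{HHK15} give a general criterion, and our Lemma~\ref{Lem:Cover} is a
probabilistic form of the same argument. Proof complexity lower bounds for
pseudorandom generators were obtained by Alekhnovich et al.~\cite{ABRW04} for
constructions based on expander graphs. The constraints of a filter with few
taps do not expand, and our attack exploits this.

In cryptanalysis, the inversion attacks of Goli\'c and
coauthors~\cite{Gol96,GCD99} take about $2^L$ steps, and decimation improves this
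when the tap distances have a common divisor. Filter state guessing
attacks~\cite{WPH12,HPW16} choose output positions whose taps overlap and finish
with linear algebra. Our attack belongs to this family. Those works evaluate the
cost for given taps, whereas we prove one bound for all tap placements. Algebraic
attacks~\cite{CM03} take polynomial time for fixed $k$, but linearizing equations
of degree $d\ge2$ needs $\Omega(n^d)$ keystream bits, which is beyond the range of
our main result. We know of no earlier tight bound for DPLL(XOR) on a family of
shift register ciphers. The solver of Beame and Sun~\cite{BS26} branches on
arbitrary parities and is outside the scope of our lower bounds.

%--------------------------------------------------------------------------
\section{Preliminaries}

A \emph{cnf-xor formula} is a conjunction $\phi=\orp\land\xorp$ of or-clauses and
xor-clauses. We write xor-clauses as linear equations modulo 2. A \emph{cube} is
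a conjunction of literals on distinct variables. Logarithms are binary, $H$ is
the binary entropy function, and $[a,b)$ is an interval of integers. For two sets
we write $A+B=\{a+b\mid a\in A,\,b\in B\}$.

We use three standard facts. First, $\sum_{i\le x}\binom Mi\le(eM/x)^x$ for real
$0<x\le M$. Second, by Hoeffding's inequality, the mean of $M$ independent
variables with values in $[0,1]$ exceeds its expectation by $x$ or more with
probability at most $e^{-2Mx^2}$, and likewise for the lower tail. Third, by
Dilworth's theorem~\cite{Dil50}, a finite partial order whose antichains have at
most $a$ elements can be partitioned into at most $a$ chains.

%--------------------------------------------------------------------------
\section{Filter generators in the DPLL(XOR) framework}

A \emph{filter generator} consists of a primitive polynomial
$p=\sum_{i=0}^np_iX^i$ of degree $n$ over $\mathbb F_2$, a set $D$ of $k\ge3$
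\emph{taps} $0=d_0<d_1<\dots<d_{k-1}=L<n$, and a \emph{filter}
$f:\{0,1\}^k\to\{0,1\}$. We call $L$ the \emph{span} and $d_1,\dots,d_{k-2}$ the
\emph{inner} taps. Given a keystream $z\in\{0,1\}^m$, put $N=m+L$. The
\emph{attack formula} $\phi$ has the variables $s_0,\dots,s_{N-1}$ and the
constraints
\begin{align}
 \textstyle\bigoplus_{i=0}^n p_i\,s_{t+i}&=0 &&(0\le t<N-n),\label{Eq:LFSR}\\
 f(s_{t+d_0},\dots,s_{t+d_{k-1}})&=z_t &&(0\le t<m).\label{Eq:Filter}
\end{align}
The equations~\eqref{Eq:LFSR} form $\xorp$. Each constraint~\eqref{Eq:Filter}
contributes to $\orp$ one or-clause for each tap assignment that violates it. The
filter is \emph{bipermutive} if, for some function $g$,
\[
 f(x_0,\dots,x_{k-1})=x_0\X g(x_1,\dots,x_{k-2})\X x_{k-1}.
\]
Linearity in an outermost tap is Goli\'c's design criterion for turning uniform
input sequences into uniform output sequences~\cite{Gol96}.

\medskip\noindent\textbf{Standing assumptions.}
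Throughout, $n\to\infty$, the span satisfies $L\ge\beta n$ for a constant
$\beta>0$, and $m$ lies between $n$ and a fixed polynomial in $n$. The polynomial
$p$ is uniform among the primitive polynomials of degree $n$ and independent of
the taps. ``With high probability'' means with probability $1-o(1)$.

\medskip
The models of $\xorp$ form a vector space of dimension $n$, on which each $s_u$
is a linear form. We identify $s_u$ with its position $u$. The \emph{rank} of a
set of positions is the rank of its forms, and a \emph{basis} is a set of $n$
positions of rank $n$. A nonempty set $S$ is a \emph{check} if $\xorp$ implies
$\bigoplus_{u\in S}s_u=0$.

\begin{lemma}\label{Lem:Checks}
(i) The variables of every non-tautological or-clause implied by $\xorp$ include
a check. (ii) Each fixed set $S\subseteq[0,N)$ is a check with probability at
most $2nN2^{-n}$.
\end{lemma}

In DPLL(XOR)~\cite{LJN10}, the CNF part passes literals to the module as
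\emph{xor-assumptions}, and the module reports implied literals and conflicts.
Each report is justified by an \emph{explanation}, which is an or-clause over the
variables of $\phi$ that is implied by $\xorp$. A \emph{refutation} is a run that
answers ``unsatisfiable''. Our general lower bounds use only the following
property: $\orp$ together with the explanations of a refutation is
unsatisfiable. We count one explanation for each report, even if an
implementation never constructs it. The count is therefore a lower bound on
running time, for any heuristics and any policy of restarts and learning.

The module \UP{} substitutes known values into xor-clauses. The module \Subst{}
also uses binary xor-clauses to substitute one variable for another. An
\emph{implicative explanation} is a clause $R\Rightarrow l$, where $R$ is a
conjunction of literals from which, together with $\xorp$, the rules of the
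module derive $l$. Here $l=\bot$ for a conflict. About parity explanations we
need only Thm.~1 of~\cite{LJN12} for the furthest cut. It states that if \UP{}
derives $l$ from some xor-assumptions, then the parity explanation of $l$ is an
xor-clause $E$ over the assumed variables with
$\xorp\models(E\Leftrightarrow l)$. It is computable in polynomial time, and
\emph{learning} it means adding the equation $E\Leftrightarrow l$ to $\xorp$.

%--------------------------------------------------------------------------
\section{An attack with at most $n$ learned xor-clauses}

Suppose that $f$ is linear in its last tap, i.e.\
$f=f'(x_0,\dots,x_{k-2})\X x_{k-1}$. Then constraint~\eqref{Eq:Filter} determines
$s_{t+L}$ from the other taps. Let $A$ be a set of $w$ residues modulo $L$ that
is closed under adding the inner taps. Guessing $w$ bits then determines all
positions with residues in $A$. There are about $wm/L$ of these, and once this
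number reaches $n$ we expect them to determine the state. This suggests taking
$w=nL/m$. A closed set of this size need not exist, but an almost closed one
always does.

\begin{lemma}\label{Lem:Folner}
Let $j\ge1$, $d_1,\dots,d_j\in\Z_L$, and $1\le w\le L$. One can find in polynomial
time a set $A\subseteq\Z_L$ with $|A|=w$ and
$|(A+\{d_1,\dots,d_j\})\setminus A|\le2j(j+2)\,w^{1-1/j}$.
\end{lemma}

\begin{example}
Take $f=x_0\X x_1x_2\X x_3$, $L=n-1$, and $m\approx n^{5/4}$. Let
$A=\{id_1+i'd_2\mid0\le i,i'<\ell\}$ with $\ell\approx n^{3/8}$, and suppose that
these residues are distinct. Adding an inner tap produces at most $2\ell$ new
residues. The attacker guesses about $n^{3/4}$ bits at first, and at most $2\ell$
more in each of about $n^{1/4}$ blocks of $L$ positions. The extra guesses number
$O(n^{5/8})$, and about $n$ bits become known.\hfill$\clubsuit$
\end{example}

The known bits are too scattered to make any xor-clause~\eqref{Eq:LFSR}
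propagate. Learning removes this obstacle, because one parity explanation can
carry out one exchange step between bases. By \emph{probing} we mean giving
xor-assumptions to the module without involving the CNF part. We keep the
xor-clauses selected in this way, and do not apply the heuristic
of~\cite{LJN12} for discarding possible duplicates.

\begin{figure}[t]
{\small
\begin{tabbing}
99.\ \=mm\=mm\=\kill
1.\>take $A\subseteq[0,L)$ of size $\lceil n/r\rceil$ from
    Lemma~\ref{Lem:Folner}, applied to the inner taps\\
2.\>$T=A+\{0,L,\dots,(r-1)L\}$;\quad $Y=T+D$\\
3.\>$I=[0,n)$\\
4.\>\textsf{repeat}:\\
5.\>\>probe with the xor-assumptions $\neg s_u$, $u\in I$, and saturate \UP\\
6.\>\>compute the furthest-cut parity explanation of $\neg s_y$ for each
      $y\in Y\setminus I$\\
7.\>\>retract the xor-assumptions\\
8.\>\>\textsf{if} the explanation for some $y$ contains some $s_x$ with
      $x\notin Y$:\\
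9.\>\>\>learn it and replace $x$ by $y$ in $I$\\
10.\>\>\textsf{else break}\\
11.\>run backtracking search with unit propagation on $\orp$ and $\xorp$,\\
\>branching first on $Y$ in increasing order and then on $I\setminus Y$
\end{tabbing}}
\caption{The attack with parameter $r$}\label{Fig:Attack}
\end{figure}

\begin{lemma}\label{Lem:Learn}
For every $Y\subseteq[0,N)$ and every order of propagation, lines 3--10 of
Fig.~\ref{Fig:Attack} learn at most $n$ xor-clauses and end with a basis $I$ such
that $|I\cap Y|=\rank Y$. After this, \UP{} derives values for all variables from
any assignment to $I$.
\end{lemma}

\begin{theorem}\label{Thm:Attack}
Let $1\le r\le m/L$ be an integer with $w=\lceil n/r\rceil\le L$, and put
\[
 h=w\bigl(1+4k^2(r^{k-1}/n)^{1/(k-2)}\bigr).
\]
With probability at least $1-1/n$ over $p$, the following holds. For every filter
that is linear in its last tap and every keystream, the algorithm in
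Fig.~\ref{Fig:Attack} finds a model of $\phi$ or refutes it in time
$2^h|\phi|^{O(1)}$ and polynomial space. For an arbitrary filter, the same time
bound holds in expectation over a uniform keystream.
\end{theorem}

\begin{corollary}\label{Cor:Attack}
Let the filter be linear in its last tap. With high probability, DPLL(XOR) with
\UP{} and at most $n$ xor-clauses learned by probing decides $\phi$, for every
keystream, in time
\begin{enumerate}
\item[(i)] $2^{(1+o(1))nL/m}$ if $k$ is fixed, $m/n\to\infty$, and
 $m=o(n^{k/(k-1)})$;
\item[(ii)] $2^{O(n^2/m)}$ if $k$ is fixed and $m\le n^{k/(k-1)}$;
\item[(iii)] $2^{O(k^2n^{1-1/(k-1)})}$ if $k=o(\log n)$ and $m\ge n^{k/(k-1)}$.
\end{enumerate}
\end{corollary}

%--------------------------------------------------------------------------
\section{Implicative explanations cannot reproduce the attack}

From now on the filter is bipermutive. Each constraint~\eqref{Eq:Filter} can then
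be solved for $s_t$ as well as for $s_{t+L}$. Hence every assignment to $L$
consecutive variables extends to exactly one model of $\orp$. Let $\mu$ be the
uniform distribution on these $2^L$ models. It has the \emph{window property}:
any $L$ consecutive variables are independent and uniform.

The unsatisfiable benchmarks of~\cite{LJN12} are made by guessing some state
bits. To cover this setting, let \emph{$\phi$ with $b$ guessed bits} be $\phi$
with unit clauses on $b\ge0$ distinct variables among $s_0,\dots,s_{L-1}$ added to
its CNF part. The distribution $\mu$ always refers to $\phi$ without guesses.

\begin{lemma}\label{Lem:Cover}
Consider a refutation of $\phi$ with $b$ guessed bits. If each of its
explanations is false with $\mu$-probability at most $2^{-w}$, then it has at
least $2^{w-b}$ explanations.
\end{lemma}

An implicative explanation must mention nearly all variables of some original
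xor-clause. The window property then gives a bound that does not decrease with
$m$.

\begin{theorem}\label{Thm:Implicative}
With high probability over $p$, the following holds for all bipermutive filters
and all keystreams. Every refutation of $\phi$ that uses \UP{} or \Subst{} with
implicative explanations, and learns no xor-clauses, has at least
$2^{(1/2-o(1))L}$ explanations.
\end{theorem}

%--------------------------------------------------------------------------
\section{No xor-reasoning module has a better exponent}

Call $\phi$ \emph{$w$-hard} if every or-clause implied by $\xorp$ is false with
$\mu$-probability at most $2^{-w}$. By Lemma~\ref{Lem:Cover}, refuting a $w$-hard
formula with $b$ guessed bits takes at least $2^{w-b}$ explanations, whatever
module is used.

\begin{theorem}\label{Thm:Sharp}
Fix $0<\varepsilon<1$ and let $m/n\to\infty$. Take any bipermutive filter, with
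any number of taps, and any keystream, both chosen independently of $p$. With
probability $1-2^{-\Omega(n)}$, the formula $\phi$ is
$((1-\varepsilon)nL/m)$-hard.
\end{theorem}

A cube of probability at least $2^{-w}$ has at most $w$ variables in each window.
This alone allows too many sets of variables for a union bound, and loses a
factor of order $\log(m/L)$ in the exponent. We show instead that $O(w)$ literals
of the cube determine a set of about $wm/L$ positions that contains all its
variables. When this size is below $n$ by a constant factor, none of these sets
is likely to contain a check. The argument follows the fingerprint and container
method of extremal combinatorics~\cite{KW82,BMS15}. The size of a container is
bounded by entropy, as in~\cite{IMR14}.

Combining the three theorems gives our main result.

\begin{corollary}\label{Cor:Main}
Fix $k\ge3$, and let $m/n\to\infty$ and $m=o(n^{k/(k-1)})$. Take any $k$ taps with
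span $L\ge\beta n$ and any bipermutive filter. Choose $p$ and $z$ uniformly and
independently. With high probability, $\phi$ is unsatisfiable and
\begin{enumerate}
\item[(i)] DPLL(XOR) with \UP{} and at most $n$ xor-clauses learned by probing
 refutes $\phi$ in time $2^{(1+o(1))nL/m}$;
\item[(ii)] every DPLL(XOR) refutation of $\phi$ has at least
 $2^{(1-o(1))nL/m}$ explanations;
\item[(iii)] every refutation with \UP{} or \Subst{}, implicative explanations,
 and no learned xor-clauses has at least $2^{(1/2-o(1))L}$ explanations.
\end{enumerate}
\end{corollary}

For the parameters of the example above, the optimal cost is
$2^{(1+o(1))n^{3/4}}$, while implicative explanations need $2^{(1/2-o(1))n}$.

%--------------------------------------------------------------------------
\section{General keystreams and encodings}

Theorem~\ref{Thm:Sharp} does not apply to a genuine keystream, since such a
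keystream depends on $p$. It also keeps the whole filter in the CNF part, while
an encoder might give the xor gates of the filter to the module. We now remove
both restrictions.

A \emph{local encoding} replaces constraint~\eqref{Eq:Filter} at position $t$ by a
cnf-xor formula $\psi_t$. Its variables are the $k$ tap variables and any number
of auxiliary variables that occur nowhere else. A tap assignment must extend to a
model of $\psi_t$ exactly when it satisfies the constraint. The xor-clauses of
$\psi_t$ join $\xorp$, and explanations may contain auxiliary variables. We
extend $\mu$ by fixing one model of $\psi_t$ for each satisfying tap assignment.
Lemma~\ref{Lem:Cover} and the definition of hardness then apply unchanged.

\begin{example}
For $f=x_0\X x_1x_2\X x_3$, one local encoding consists of the xor-clause
$s_t\X y_t\X s_{t+L}=z_t$ and the three or-clauses for
$y_t\Leftrightarrow(s_{t+d_1}\land s_{t+d_2})$.\hfill$\clubsuit$
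\end{example}

\begin{theorem}\label{Thm:General}
For all $k$ and $\gamma>0$ there is a $c>0$ with the following property. Suppose
that there are $k$ taps and that the inner taps lie between $\gamma L$ and
$(1-\gamma)L$. With probability $1-2^{-\Omega(n)}$ over $p$, the attack formula is
$(cnL/m)$-hard simultaneously for all non-affine bipermutive filters, all
keystreams, and all local encodings.
\end{theorem}

The proof regards the constraints as the gates of a reversible circuit. Gates of
which none has to precede another can be evaluated at the same moment, so their
inputs are jointly uniform. A likely cube can involve only a few such gates. By
Dilworth's theorem it lies along a few paths of the circuit, and the set of paths
does not depend on the keystream.

Under the hypotheses of Thm.~\ref{Thm:General}, and for $m\le n^{k/(k-1)}$,
Cor.~\ref{Cor:Attack}(ii) gives a matching upper bound. With high probability the
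optimal cost is then $2^{\Theta(n^2/m)}$ for every keystream that the generator
cannot produce, even if the local encoding may be chosen freely. For a genuine
keystream, refuting $b$ guessed bits takes $2^{\Omega(n^2/m)-b}$ explanations.

%--------------------------------------------------------------------------
\section{Filters with logarithmically many taps}

With a fixed number of taps, a long keystream allows a subexponential attack.
Logarithmically many taps limit what a long keystream can achieve, and the
attack formula still has polynomial size.

\begin{theorem}\label{Thm:Many}
There is a constant $C$, depending only on the polynomial that bounds $m$, with
the following property. Choose a uniform set of $j=\lceil C\log n\rceil$ inner
taps and a uniform function $g:\{0,1\}^j\to\{0,1\}$, independently of each other
and of $p$. Use the bipermutive filter defined by $g$. Let the keystream be fixed
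in advance, or be produced by the generator from an initial state fixed in
advance. With high probability, $\phi$ is $\Omega(n/\log n)$-hard.
\end{theorem}

The number of taps is optimal up to a factor $O(\log\log n)$. Indeed, if
$k\le\log n/(4\log\log n)$ and $m\ge n^{3/2}$, then Cor.~\ref{Cor:Attack}(iii) gives
time $2^{O(n/\log^2n)}$.

For the proof we draw $O(\log n)$ samples from $\mu$ and reveal the values of $g$
only when they are needed, as in the analysis of Feistel networks~\cite{LR88}.
The samples consist of independent bits except where an argument of $g$ repeats.
Repetitions are rare because random taps expand, by an argument in the style of
Alon and Roichman~\cite{AR94}. A large and likely cube would make all the samples
agree too often.

%--------------------------------------------------------------------------
\section{Conclusions}

We have determined the optimal DPLL(XOR) exponent for bipermutive filter
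generators with random feedback, linear span, and a fixed number $k$ of taps, on
random keystreams of length $n\ll m\ll n^{k/(k-1)}$. On these formulas, unit
propagation with at most $n$ well-chosen learned xor-clauses has the same
exponent as the best possible parity reasoning.

The results are asymptotic and do not give bounds for the concrete ciphers tested
in~\cite{LJN12}. They also do not show that the usual search heuristics find the
right xor-clauses. Three questions remain open. We do not know whether the
leading constant of Thm.~\ref{Thm:Sharp} holds for genuine keystreams. We do not
know whether, for fixed $k$ and suitable generators, the exponent
$n^{1-1/(k-1)}$ remains optimal for longer keystreams. Finally, our lower bounds
do not cover new variables for long parities. Such variables arise when the
feedback xor-clauses are cut into pieces that are visible to the CNF part.

\newpage
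\appendix
\section{Proofs}

\subsection*{Proof of Lemma~\ref{Lem:Checks}}

(i) If the variables of a clause include no check, their forms are linearly
independent. Every assignment to them then extends to a model of $\xorp$, so the
clause is implied only if it is a tautology.

(ii) The linear combinations of the equations~\eqref{Eq:LFSR} correspond to the
multiples of $p$ of degree less than $N$. So a nonempty $S$ is a check exactly
when $p$ divides $\sum_{u\in S}X^u$. This polynomial has at most $N/n$ irreducible
factors of degree $n$.

There are $\varphi(M)/n$ primitive polynomials of degree $n$, where $M=2^n-1$ and
$\varphi$ is Euler's function. The number $M$ has at most $n-1$ prime factors,
and the $i$th smallest is at least $i+1$. Hence
$\varphi(M)/M\ge\prod_{i=1}^{n-1}i/(i+1)=1/n$. There are thus at least
$2^n/(2n^2)$ primitive polynomials, and the bound follows.\qed

\subsection*{Proof of Lemma~\ref{Lem:Folner}}

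Let $G$ be the subgroup generated by $d_1,\dots,d_j$, and write $w=q|G|+w'$ with
$0\le w'<|G|$. Cosets of $G$ are closed under adding the generators. If $w'=0$,
take $q$ cosets. Otherwise take $q$ cosets other than $G$, together with a set
$A'\subseteq G$ of size $w'$ that we now construct.

Let $B_i$ be the set of sums of at most $i$ generators, with repetition allowed.
We count $B_i$ through least representatives, as in~\cite{NR02}. Order the
vectors $v\in\mathbb N^j$ by their degree $v_1+\dots+v_j$, and break ties
lexicographically. Call $v$ \emph{standard} if it is the least vector with the
value $\sum_av_ad_a\in\Z_L$. Then $|B_i|$ is the number of standard vectors of
degree at most $i$. In particular $|B_i|\le(i+1)^j$. The order is invariant under
translation, so decreasing a coordinate of a standard vector leaves it standard.

A standard vector of degree $i\ge1$ has exactly $i$ ways of decreasing one
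coordinate by a positive amount. The result and the index of that coordinate
determine the original vector, because its degree is known. Therefore
$i(|B_i|-|B_{i-1}|)\le j|B_{i-1}|$, that is,
\[
 |B_i|\le(1+j/i)\,|B_{i-1}|.
\]
Choose $i\ge1$ with $|B_{i-1}|\le w'<|B_i|$, and choose $A'$ of size $w'$ with
$B_{i-1}\subseteq A'\subseteq B_i$. Breadth-first search finds such a set. Since
$w'<(2i)^j$, we have $1/i<2w'^{-1/j}$. Adding a generator to $A'$ stays inside
$B_{i+1}$, so the number of new elements is at most
\[
 |B_{i+1}|-|B_{i-1}|\le w'\bigl((1+j/i)^2-1\bigr)
 \le\frac{j(j+2)\,w'}{i}\le2j(j+2)\,w^{1-1/j}.
\]
This proves the lemma.\qed

\subsection*{Proof of Lemma~\ref{Lem:Learn}}

We show that $I$ is always a basis from which \UP{} derives all variables. For
$I=[0,n)$ this follows by using the equations~\eqref{Eq:LFSR} in increasing order
of $t$.

Assume it holds at the start of a round. The all-zero assignment satisfies
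$\xorp$. So line 5 causes no conflict and derives $\neg s_y$ for all $y\notin I$.
The parity explanation for $y$ gives an implied equation
$s_y=\bigoplus_{u\in J_y}s_u$ with $J_y\subseteq I$. As $I$ is a basis, $J_y$ is
unique and does not depend on the order of propagation.

If $J_y\subseteq Y$ for all $y\in Y\setminus I$, then $I\cap Y$ spans $Y$, and the
loop ends with $|I\cap Y|=\rank Y$. Otherwise line 9 uses some
$x\in J_y\setminus Y$. The set $I'=(I\setminus\{x\})\cup\{y\}$ is a basis. From
$I'$, the learned equation propagates $s_x$. Then all of $I$ is assigned, and
\UP{} derives the rest. Each exchange increases $|I\cap Y|$, so there are at most
$n$ exchanges.\qed

\subsection*{Proof of Theorem~\ref{Thm:Attack}}

Put $j=k-2$. We have $T\subseteq[0,rL)\subseteq[0,m)$ and $|T|=rw\ge n$. The set
$Y$ contains $T$ and lies in $[0,(r+1)L)$. By Lemma~\ref{Lem:Folner}, it meets at
most $w+2k^2w^{1-1/j}$ residue classes modulo $L$. Using $w\ge n/r$ we get
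\begin{equation}\label{Eq:Def}
 |Y|-|T|\le w+2k^2(r+1)w^{1-1/j}\le w\bigl(1+4k^2r(r/n)^{1/j}\bigr)=h.
\end{equation}

The set $Y$ does not depend on $p$. Fix $Y'\subseteq Y$ of size $n$, and put
$\delta=n-\rank Y'$. Then $Y'$ contains exactly $2^\delta-1$ checks. By
Lemma~\ref{Lem:Checks}(ii), the expectation of this number is at most $2nN$. By
Markov's inequality, $2^\delta\le2n^2N+1$ with probability at least $1-1/n$.
Assume this from now on. By Lemma~\ref{Lem:Learn}, probing takes polynomial time
and ends with $|I\setminus Y|\le\delta$.

The search in line 11 is complete. Once $I$ is assigned, unit propagation either
finds a conflict or assigns all variables and produces a model.

To bound the size of the search, let $Y_i$ consist of the $i$ smallest elements
of $Y$, and let $T_i=\{t\in T\mid t+L\in Y_i\}$. For $t\in T_i$ we have
$t+D\subseteq Y_i$. By~\eqref{Eq:Def},
\[
 |Y_i|-|T_i|=|Y_i\setminus(T+L)|\le|Y\setminus(T+L)|=|Y|-|T|\le h.
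\]
Let $M_i$ be the number of assignments to $Y_i$ that satisfy~\eqref{Eq:Filter} for
all $t\in T_i$. If $f$ is linear in its last tap, each of these constraints
determines its own last variable from earlier ones. Then
$M_i=2^{|Y_i|-|T_i|}\le2^h$. If $f$ is arbitrary and $z$ is uniform, each
assignment satisfies these constraints with probability $2^{-|T_i|}$. Then
$\mathbb E\,M_i\le2^h$.

A node that branches on the $(i+1)$st element of $Y$ has assigned all of $Y_i$
without falsifying a clause. Two such nodes disagree on an earlier decision, so
there are at most $M_i$ of them. In the same way, at most $2^\delta M_{|Y|}$ nodes
branch on $I\setminus Y$. Each node takes polynomial time, and chronological
backtracking takes polynomial space.\qed

\subsection*{Proof of Corollary~\ref{Cor:Attack}}

In all three cases $|\phi|$ is polynomial in $n$ and the claimed exponent is
$\Omega(\sqrt n)$. So the factor $|\phi|^{O(1)}$ is absorbed.

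(i) Take $r=\lfloor m/L\rfloor$. Then $r\to\infty$ and $r^{k-1}=o(n)$. Hence
$w\le L$ for large $n$, and $h=(1+o(1))w=(1+o(1))nL/m$.

(ii) Take $r=\lfloor m/n\rfloor$, so that $r^{k-1}\le n$. If $w\le L$, then
$h=O(w)=O(n^2/m)$. Otherwise $m=O(n)$, and it suffices to branch on
$s_0,\dots,s_{n-1}$.

(iii) Take $r=\lfloor n^{1/(k-1)}\rfloor\le m/L$. Then $r\to\infty$, so $w\le L$ for
large $n$, and $h\le(1+4k^2)w=O(k^2n^{1-1/(k-1)})$.\qed

\subsection*{Proof of Lemma~\ref{Lem:Cover}}

By the window property, the guessed bits hold with $\mu$-probability $2^{-b}$.
Every model of $\orp$ that agrees with them falsifies some explanation. So if
there are $M$ explanations, then $M2^{-w}\ge2^{-b}$.\qed

\subsection*{Proof of Theorem~\ref{Thm:Implicative}}

Let $\nu$ be the number of $i<L$ with $p_i=1$. For a uniform monic polynomial of
degree $n$, Hoeffding's inequality bounds the probability of $\nu<L/2-L^{2/3}$ by
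$\exp(-2L^{1/3})$. At least a $1/(2n^2)$ fraction of these polynomials are
primitive. Hence $\nu\ge L/2-L^{2/3}$ with high probability over $p$.

Let $R\Rightarrow l$ be an implicative explanation that is not a tautology. Then
$R$ is consistent and does not contain $l$. We claim that $R$ mentions all but at
most two variables of some xor-clause~\eqref{Eq:LFSR}.

Suppose not. By induction, every xor-clause derivable from $\xorp\land R$ is
trivially true, is a literal of $R$, or has at least three variables outside $R$.
Indeed, none of these is binary, and the only unary ones are literals of $R$. So
the only applicable rule substitutes a value given by $R$, and this preserves the
property. Thus $l$ is not derivable, a contradiction.

It follows that $R$ fixes at least $\nu-2$ variables among $L$ consecutive ones.
By the window property, the explanation is false with probability at most
$2^{2-\nu}$. Now apply Lemma~\ref{Lem:Cover}.\qed

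\subsection*{Proof of Theorem~\ref{Thm:Sharp}}

Fix the filter and the keystream. This fixes $\mu$, while $p$ remains uniform. Put
$\rho=m/L$ and $w=(1-\varepsilon)n/\rho$, and note that $\rho\to\infty$. Choose a
constant $0<\delta<1/2$ such that
$(1-\varepsilon)/(1-H(\delta))\le1-\varepsilon/2$. Call a cube $\alpha$
\emph{heavy} if $\mu(\alpha)\ge2^{-w}$. For a heavy cube $F$, let $K(F)$ be the set
of positions $u$ such that some literal $l$ on $s_u$ has $\mu(l\mid F)>1-\delta$.

\smallskip\emph{Step 1: for every heavy $\alpha$ there is a heavy $F$ with at most
$w/\delta$ literals such that $K(F)$ contains all variables of $\alpha$.}
Start with the empty cube $F$. As long as some literal $l$ of $\alpha$ has
$\mu(l\mid F)\le1-\delta$, add it to $F$. At all times
\[
 2^{-w}\le\mu(\alpha)\le\mu(F)\le(1-\delta)^{|F|}\le2^{-\delta|F|}.
\]
Hence $|F|\le w/\delta$. When the process stops, every variable of $\alpha$ is in
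$K(F)$.

\smallskip\emph{Step 2: $|K(F)|\le(1-\varepsilon/2+o(1))n$ for every heavy $F$.}
Let $W$ be a set of at most $L$ consecutive positions. By the window property,
each assignment to $W$ has probability at most $2^{w-|W|}$ given $F$. So the
variables in $W$ have joint entropy at least $|W|-w$ given $F$. Each variable in
$K(F)$ has entropy at most $H(\delta)$ given $F$. Subadditivity of entropy yields
\[
 |W|-w\le|W|-(1-H(\delta))\,|K(F)\cap W|.
\]
Thus $|K(F)\cap W|\le(1-\varepsilon/2)n/\rho$. At most $\rho+2$ such sets $W$ cover
$[0,N)$, which proves the claim.

\smallskip\emph{Step 3: the union bound.}
Since $N\le2\rho n$, the number of cubes with at most $w/\delta$ literals is at
most
\[
 (2eN\delta/w)^{w/\delta}=2^{O(n\log\rho/\rho)}=2^{o(n)}.
\]
Let $\mathcal S$ be the family of all subsets of the sets $K(F)$, where $F$ is
heavy and has at most $w/\delta$ literals. This family does not depend on $p$,
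and $|\mathcal S|\le2^{(1-\varepsilon/2+o(1))n}$ by Step 2. By
Lemma~\ref{Lem:Checks}(ii), it contains no check with probability
$1-2^{-\Omega(n)}$. In that case, by Step 1, the variables of a heavy cube never
include a check. By Lemma~\ref{Lem:Checks}(i), no implied or-clause is the
negation of a heavy cube. Hence $\phi$ is $w$-hard.\qed

\subsection*{Proof of Corollary~\ref{Cor:Main}}

The generator produces at most $2^n$ keystreams, so $\phi$ is satisfiable with
probability at most $2^{n-m}$. Part (i) is Cor.~\ref{Cor:Attack}(i). Part (ii)
follows from Thm.~\ref{Thm:Sharp} and Lemma~\ref{Lem:Cover} by letting
$\varepsilon$ tend to $0$ slowly enough. Part (iii) is
Thm.~\ref{Thm:Implicative}.\qed

\subsection*{Proof of Theorem~\ref{Thm:General}}

Put $\rho=m/L\ge1$, $w=cn/\rho$, and $a=k^22^kw$. In this proof, checks are those
of the equations~\eqref{Eq:LFSR} alone. We construct a family $\mathcal S$ of at
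most $2^{n/2}$ sets that depends only on $n$, $m$, $D$, and the constants. We show
that it contains a check whenever some filter, keystream, and encoding give a
formula that is not $w$-hard. Lemma~\ref{Lem:Checks}(ii) then proves the theorem.

So let $C$ be an or-clause implied by $\xorp$ with $\mu(\neg C)>2^{-w}$. Let $U$ be
the set of $t\in[0,N)$ such that $C$ mentions $s_t$, or mentions an auxiliary
variable of $\psi_t$ that is not constant under $\mu$.

\smallskip\emph{Step 1: $U+D$ contains a check.}
The linear system $\xorp\land\neg C$ is inconsistent. So some linear combination
$E$ of xor-clauses has all its variables in $C$ and is falsified by $\neg C$. Write
$E$ as the sum of a combination $\bigoplus_{u\in S}s_u=0$ of the
equations~\eqref{Eq:LFSR} and, for each $t<m$, a combination $E_t$ of the
xor-clauses of $\psi_t$. Some assignment in the support of $\mu$ falsifies $C$. It
falsifies $E$ and satisfies every $E_t$. Hence $S$ is nonempty and is a check.

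Consider $t<m$ with $t\notin U$. The auxiliary variables of $E_t$ cannot cancel in
$E$. They therefore occur in $C$ and are constant under $\mu$. So the sum of the
tap variables of $E_t$ is also constant under $\mu$. By the window property, the
taps at $t$ take all $2^{k-1}$ values in $f^{-1}(z_t)$. If a nonempty sum were
constant on this set, the set would be an affine hyperplane and $f$ would be
affine. Hence $E_t$ has no tap variables.

Every $s_u$ with $u\in S$ thus occurs in $E$, or in some $E_t$ with $t\in U$. As
$0\in D$, both cases give $u\in U+D$.

\smallskip\emph{Step 2: the inputs of an antichain are uniform.}
Extend $z$ by zeros, and extend $s$ to an infinite sequence by
\begin{equation}\label{Eq:Gate}
 s_{t+L}=s_t\X g(s_{t+d_1},\dots,s_{t+d_{k-2}})\X z_t .
\end{equation}
The \emph{inputs} of $t$ are the positions $t+d_0,\dots,t+d_{k-2}$. Let
$\Gamma=\{d_i,\,L-d_i\mid1\le i\le k-2\}$. For nonnegative integers, write
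$t\prec t'$ if $t'-t$ is a nonempty sum of elements of $\Gamma$. This is a strict
partial order, and $t\prec t+L$. For a finite downward closed set $P$, define
\[
 \front(P)=\{u\ge0\mid u\notin P,\text{ and }u<L\text{ or }u-L\in P\}.
\]

Suppose that $t\notin P$ and that all predecessors of $t$ are in $P$. Then every
input $u$ of $t$ is in $\front(P)$. Indeed, $t\preceq u$ gives $u\notin P$, and
$u-L$ is either negative or a predecessor of $t$.

We claim that the variables in $\front(P)$ are independent and uniform under
$\mu$. For $P=\emptyset$ this is the window property. Otherwise let $t$ be maximal
in $P$, and put $P'=P\setminus\{t\}$. Then $\front(P)$ arises from $\front(P')$ by
replacing $t$ with $t+L$. All inputs of $t$ are in $\front(P')$.
So~\eqref{Eq:Gate} is a bijection between the assignments to the two fronts, and
the claim follows by induction.

For a finite antichain $Q$, let $P$ be the set of all strict predecessors of its
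elements. Then $P$ is downward closed and disjoint from $Q$. All inputs of
elements of $Q$ therefore lie in $\front(P)$, and the variables at these positions
are independent and uniform.

\smallskip\emph{Step 3: $U$ is a union of at most $a$ chains.}
For each $t\in U$, some literal of $\neg C$ is, on the support of $\mu$, a
non-constant function of the $k-1$ inputs of $t$. It holds with probability at
most $1-2^{-k}$. Let $Q\subseteq U$ be an antichain. Each position shares inputs
with fewer than $k^2$ positions, itself included. So $Q$ has at least $|Q|/k^2$
elements with pairwise disjoint inputs. By Step 2,
\[
 2^{-w}<\mu(\neg C)\le(1-2^{-k})^{|Q|/k^2}\le2^{-|Q|/(k^22^k)}.
\]
Hence $|Q|\le a$, and Dilworth's theorem partitions $U$ into at most $a$ chains.

\smallskip\emph{Step 4: counting.}
Put $R=\lceil N/(\gamma L)\rceil\le2\rho/\gamma+1$. A \emph{path} starts in $[0,N)$
and makes exactly $R$ steps with lengths in $\Gamma$. Every step has length at
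least $\gamma L$. So every chain in $[0,N)$ lies on a path that starts at its least
element.

Let $\mathcal S$ consist of all subsets of the sets $(V+D)\cap[0,N)$, where $V$ is a
union of at most $a$ paths with distinct starting points. By Steps 1 and 3,
$\mathcal S$ contains a check. Write $a=c'n/\rho$ with $c'=k^22^kc\le1$. Then
$N/a\le2\rho^2/c'$. Counting starting points, steps, and subsets gives
\begin{align*}
 \log|\mathcal S|&\le a\log(eN/a)+aR\log(2k)+ak(R+1)\\
 &\le c'n\cdot O\bigl(\log(2/c')+k/\gamma\bigr),
\end{align*}
uniformly in $\rho\ge1$. For small enough $c$ this is at most $n/2$.\qed

\subsection*{Proof of Theorem~\ref{Thm:Many}}

Let $D'$ be the set of inner taps, and put
\[
 \Delta=\Bigl\lfloor\frac n{2\log N}\Bigr\rfloor,\qquad
 \tau=\Bigl\lceil\frac{16n}\Delta\Bigr\rceil,\qquad
 \kappa=\Bigl\lfloor\frac{L-1}{256}\Bigr\rfloor,\qquad
 w=\frac\kappa{2\tau}.
\]
Then $\tau=O(\log n)$ and $w=\Omega(n/\log n)$.

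There are at most $N^\Delta\le2^{n/2}$ nonempty sets of at most $\Delta$ positions.
By Lemma~\ref{Lem:Checks}, with high probability every non-tautological implied
or-clause has more than $\Delta$ variables. It therefore suffices to show that,
with high probability, every cube with $\Delta$ literals has $\mu$-probability at
most $2^{-w}$.

\smallskip\emph{Step 1: expansion.}
With high probability the taps have the following property.
\begin{quote}
(E) For every $Y\subseteq[0,N)$ with $|Y|\le(L-1)/4$, at most $|Y|/64$ positions
$t\in[0,m)$ satisfy $|(t+D')\cap Y|\ge j/2$.
\end{quote}
To see this, we may draw the $j$ taps independently from $[1,L)$, since they are
distinct with high probability. For a function $F$ on $\Z_N$, let
$\mathcal AF(t)$ be the mean of $F(t+d)$ over $d\in D'$. Let $\mathcal A_0F(t)$ be
the mean over $d\in[1,L)$.

The characters of $\Z_N$ are an orthogonal eigenbasis of both operators. Each
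eigenvalue of $\mathcal A$ is a mean of $j$ independent complex numbers of modulus
1, and its expectation is the corresponding eigenvalue of $\mathcal A_0$. Apply
Hoeffding's inequality to the real and imaginary parts. It gives
$\|\mathcal A-\mathcal A_0\|\le1/32$, except with probability at most
$4Ne^{-j/4096}$, which is $o(1)$ for large $C$.

For $Y$ as in (E), we have $\mathcal A_0\mathbf 1_Y\le1/4$ everywhere. Each position
counted in (E) therefore contributes at least $1/16$ to
$\|(\mathcal A-\mathcal A_0)\mathbf 1_Y\|_2^2\le|Y|/1024$. This proves (E).

\smallskip\emph{Step 2: sampling.}
Fix $p$ and taps with property (E). If the keystream is genuine, let $G_0$ be the
set of at most $m$ arguments on which the generator evaluates $g$. This set does
not depend on $g$. Otherwise let $G_0=\emptyset$. Condition on the values of $g$
on $G_0$. Now $z$ is fixed, and $g$ is still uniform outside $G_0$.

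We generate $g$ together with $\tau$ samples $s^1,\dots,s^\tau$ that are
independent and distributed as $\mu$ given $g$. A \emph{cell} is a pair $(i,u)$
with $1\le i\le\tau$ and $u\in[0,N)$; it holds the value $s^i_u$. The \emph{gate}
$\langle i,t\rangle$, for $t\in[0,m)$, computes $s^i_{t+L}$ by~\eqref{Eq:Gate}. It
\emph{reads} the cells $(i,t+d)$ with $d\in D'$, and their values form its
\emph{argument}. Process the gates in increasing order of $t$, and of $i$ for
equal $t$. A gate is \emph{stale} if its argument is in $G_0$ or is the argument
of an earlier gate.

Let $\sigma$ assign independent uniform bits to the cells. Put $s^i_u=\sigma^i_u$
for $u<L$. At a gate that is not stale, put $s^i_{t+L}=\sigma^i_{t+L}$ and define
$g$ on its argument so that~\eqref{Eq:Gate} holds. This value of $g$ is a fresh
uniform bit. At a stale gate, use the known value of $g$. Finally, choose the
remaining values of $g$ uniformly. This gives the required joint distribution,
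and $s$ differs from $\sigma$ only at the outputs of stale gates.

\smallskip\emph{Step 3: the probability of $\kappa$ or more stale gates is at most
$2^{-\kappa}$.}
Suppose there are that many, and let $K$ consist of the first $\kappa$ of them. Put
$\ell=\lceil64\kappa/j\rceil$. Greedily choose $\ell$ gates from $K$, each of which
reads more than $j/2$ cells that the previously chosen ones do not read.

This is possible. If the process stopped early, the chosen gates would read a set
$Y$ of fewer than $64\kappa\le(L-1)/4$ cells. Every gate in $K$ would read at least
$j/2$ cells of $Y$. Applying (E) to each sample and summing would give
$\kappa\le|Y|/64<\kappa$.

The chosen gates thus read at least $\ell j/2\ge32\kappa$ cells. Each of them has a
\emph{partner}, which is an earlier gate with the same argument or that argument
as an element of $G_0$. Equating the arguments coordinate by coordinate gives a
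linear system that $s$ satisfies. Each equation equates a cell with a different
cell or with a constant. At least $32\kappa$ cells occur, so the system has rank at
least $16\kappa$. For large $n$, at most $2\ell j\le192\kappa$ cells occur.

Each of these cells is initial or is computed before the last gate of $K$. So
$\sigma$ differs from $s$ on at most $\kappa$ of them. For a fixed choice of gates
and partners with these properties, the probability that $\sigma$ is this close to
a solution is at most
\[
 (192e)^\kappa\,2^{-16\kappa}\le2^{-6\kappa}.
\]
There are at most $((\tau+1)m)^{2\ell}$ choices of gates and partners. For large
$C$ we have $j\ge192\log((\tau+1)m)$. As $2\ell\le192\kappa/j$, the number of choices
is then at most $2^\kappa$. A union bound proves the claim.

\smallskip\emph{Step 4: no large cube is likely.}
Let $B$ be the event that some cube with $\Delta$ literals is satisfied by all
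$\tau$ samples. Suppose that $B$ occurs and fewer than $\kappa$ gates are stale.
Then $\sigma$ agrees with the cube on all but at most $\kappa\le\tau\Delta/4$ of the
$\tau\Delta$ relevant cells. For a fixed cube, Hoeffding's inequality bounds the
probability of this by $e^{-\tau\Delta/8}\le e^{-2n}$. There are at most
$(2N)^\Delta\le2^n$ cubes. With Step 3 we get
\[
 \Pr[B]\le2^{-\kappa}+2^ne^{-2n}\le2^{1-\kappa}.
\]
On the other hand, if $g$ is such that some cube with $\Delta$ literals has
$\mu$-probability above $2^{-w}$, then $\Pr[B\mid g]\ge2^{-w\tau}=2^{-\kappa/2}$. The
probability of such a $g$ is therefore at most $2^{1-\kappa/2}=o(1)$.\qed

\end{document}
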